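\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{The probability that a Gaussian monic complex matrix polynomial\\ of large degree is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that an $n\times n$ monic matrix polynomial of degree $k$, whose other coefficients have i.i.d.\ standard complex Gaussian entries, has all its eigenvalues in the open unit disc. For $n$ constant and $k\to\infty$, we prove that its logarithm is
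\[
-n^2k\log k+n(n-1)k\log\log k+c_nk+o(k),
\]
with $c_n$ explicit. The second term has no scalar counterpart. With the same precision we find the probability that the spectral radius is less than $k^{y/(2k)}$, for each fixed $y<1$. Both results follow from an asymptotic formula for the volume of the corresponding stability region inside a ball whose radius is a power of $k$. The main tools are coordinates built from the zeros of the leading principal minors, and a rational solution of the Toda lattice.
\end{abstract}

\section{Introduction}

Consider the monic matrix polynomial
\begin{equation}\label{eq:P}
P(z)=I_nz^k+\sum_{j=0}^{k-1}C_jz^j,\qquad C_j\in\C^{n\times n}.
\end{equation}
Its eigenvalues are the $nk$ zeros of $\det P(z)$, and their largest modulus is the spectral radius $\rho(P)$. We call $P$ \emph{stable} if $\rho(P)<1$. This is the condition under which every solution of the recurrence $X_{t+k}+\sum_jC_jX_{t+j}=0$ tends to zero \cite{GLR}, and it defines the stationarity region of a vector autoregression \cite{Heaps}. We call $P$ \emph{Gaussian} if the entries of the $C_j$ are i.i.d.\ complex normal variables with mean $0$ and variance $1$.

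Barbarino and Noferini \cite{BN1} proved that, for $n$ constant and $k\to\infty$, the empirical spectral distribution (ESD) of a Gaussian $P$ converges to the uniform measure on the unit circle. The spectrum thus gathers exactly on the boundary of stability. How likely is it to fall entirely on the stable side?

The two classical special cases give some guidance. For $k=1$ the moduli of the eigenvalues are distributed as a set of independent variables \cite{Kostlan}, so the probability is an explicit product. For $n=1$ the stability region is bounded and its volume is known \cite{Piccolo,Fam,CV}. In the complex case this volume is $\pi^k/k!$, so the probability is at most $1/k!$. For $n\ge2$ the region is unbounded, and the coefficients are no longer determined by the eigenvalues.

In this paper we answer the question for every constant $n$. As $k\to\infty$,
\begin{equation}\label{eq:main}
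\log\Prob(P\text{ is stable})=-n^2k\log k+n(n-1)k\log\log k
+nk\log\frac{e^n\binom{2n-2}{n-1}}{n(n-1)^{n-1}}+o(k),
\end{equation}
where $0^0=1$. For instance, the probability is $e^{o(k)}/k!$ for $n=1$ and $e^{o(k)}(\log k)^{2k}/(k!)^4$ for $n=2$. The powers of $\log k$ come from the volume of the set of matrix polynomials that share a given stable determinant. More generally, we compute $\Prob(\rho(P)<k^{y/(2k)})$ up to a factor $e^{o(k)}$ for each fixed $y<1$.

Earlier work on random matrix polynomials mostly concerns typical spectra. The results of \cite{BN1} were extended to non-monic and non-Gaussian models in \cite{BN2}. Shah and Zeng \cite{SZ} found the limit ESD as $n\to\infty$ for normalized, possibly correlated coefficients, and Krishnapur \cite{Kri} described the singular points of Gaussian matrix power series. More is known about rare events when $n=1$. The ESD of Gaussian scalar polynomials obeys a large deviation principle at speed $k^2$ \cite{ZZ}, a scale too coarse to detect \eqref{eq:main}. Following \cite{FI}, Fyodorov, Khoruzhenko and Prellberg \cite{FKP} computed the hole probability of a Gaussian power series with fixed constant term; this gives $\lim_k\Prob(\rho(P)<r)$ for $n=1$ and fixed $r>1$. Stability probabilities of real random difference equations of small order were obtained, mostly by simulation, in \cite{CGM}. For $n\ge2$ we know of no previous determination of even the first term of \eqref{eq:main}.

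Section \ref{sec:back} prepares the tools. Section \ref{sec:vol} contains our first main result, on the volume of the stability region. Section \ref{sec:prob} deduces the second, on Gaussian matrix polynomials, and Section \ref{sec:concl} lists what remains open. Four technical lemmata are proved in Appendix \ref{sec:app}.

\section{Mathematical background}\label{sec:back}

\subsection{Notation}

The size $n$ is constant, and we put
\[
N=nk,\qquad L=\tfrac12\log k,\qquad \ell=L/k,\qquad x(z)=\ell^{-1}\log|z|,\qquad y_+=\max(y,0).
\]
Lebesgue measure is divided by $\pi$ in every complex coordinate, so that the unit disc has measure $1$. We write $|Q|$ for the measure of $Q\subset\C$, $\avg_Q$ for the mean over $Q$, and $\vol$ for the measure on the coefficients of monic polynomials. The unit circle is $\T$, the spectral norm is $\|\cdot\|$, and
\[
\|P\|_2^2=\avg_\T\|P(z)\|_F^2=n+\sum_j\|C_j\|_F^2 .
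\]
The letters $K$ and $c$ denote positive constants, independent of $k$, which may change from line to line.

\subsection{Stable scalar polynomials}

A monic polynomial $a$ of degree $d$ is determined by its set of zeros $Z$, and
\[
\mathrm da=|\Delta(Z)|^2\dd Z,\qquad \mathrm dZ=\frac1{d!}\prod_{\lambda\in Z}\mathrm d\lambda,
\]
where $\Delta$ is the Vandermonde determinant. Let $\mathcal S_N(r)$ be the set of monic polynomials of degree $N$ with all zeros in $|z|<r$. Expanding $\Delta$ and integrating over the arguments, as in \cite{Kostlan}, we get for $f\ge0$
\begin{equation}\label{eq:kostlan}
\int_{\mathcal S_N(r)}\prod_{\mu\in Z}f(|\mu|)\dd a
=\prod_{j=1}^N\int_{|z|<r}f(|z|)|z|^{2j-2}\dd z
=\frac{r^{N(N+1)}}{N!}\prod_{j=1}^N\E f\big(re^{-E/(2j)}\big),
\end{equation}
where $E$ is a standard exponential variable. In particular, $\vol\mathcal S_N(r)=r^{N(N+1)}/N!$.

\subsection{Coordinates for monic matrix polynomials}

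Let $P_m$ be the leading $m\times m$ submatrix of $P$, let $a_m=\det P_m$ with $a_0=1$, and let $Z_m$ be the set of zeros of $a_m$. Put $\xi_1=\eta_1=1$ and
\[
P_{m+1}=\begin{bmatrix}P_m&u_m\\ v_m&p_m\end{bmatrix},\qquad
\xi_{m+1}=\begin{bmatrix}-P_m^{-1}u_m\\ 1\end{bmatrix},\qquad
\eta_{m+1}=\begin{bmatrix}-v_mP_m^{-1}&1\end{bmatrix}.
\]
We call $P$ \emph{generic} if the zeros of $a_1\cdots a_n$ are simple and nonzero. For $m<n$ and $\lambda\in Z_m$, let $\beta_\lambda$ and $\gamma_\lambda$ be the residues at $\lambda$ of the last entries of $P_m^{-1}u_m$ and $v_mP_m^{-1}$. The pairs $(\lambda,\beta_\lambda)$ are the coordinates used by Gerasimov, Kharchev, Lebedev and Oblezin \cite{GKLO} on symplectic leaves of Yangians and on spaces of monopoles; see also \cite{Sha}. We derive directly the properties that we need.

\begin{lemma}\label{lem:coord}
Let $P$ be generic and $m<n$. For $\lambda\in Z_m$, the numbers $a_m'(\lambda)\beta_\lambda$ and $a_m'(\lambda)\gamma_\lambda$ are $m\times m$ minors of $P(\lambda)$, and
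\begin{equation}\label{eq:bg}
\beta_\lambda\gamma_\lambda=-\frac{a_{m-1}(\lambda)a_{m+1}(\lambda)}{a_m'(\lambda)^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:pf}
P_m^{-1}u_m=\sum_{\lambda\in Z_m}\frac{\beta_\lambda\xi_m(\lambda)}{z-\lambda},\qquad
v_mP_m^{-1}=\sum_{\lambda\in Z_m}\frac{\gamma_\lambda\eta_m(\lambda)}{z-\lambda}.
\end{equation}
Any pairwise disjoint sets $Z_m\subset\C\setminus\{0\}$ of cardinality $mk$, $1\le m\le n$, and any nonzero numbers $\beta_\lambda$ come from exactly one $P$. Almost every $P$ is generic, and
\begin{equation}\label{eq:jac}
\mathrm dP=\mathrm da_n\dd\Omega,\qquad
\mathrm d\Omega=\prod_{m=1}^{n-1}\Big(\mathrm dZ_m\prod_{\lambda\in Z_m}\frac{\mathrm d\beta_\lambda}{|\beta_\lambda|^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The claim on minors is Cramer's rule. The vectors $\xi_m(\lambda)$ and $\eta_m(\lambda)$ span the right and left kernels of $P_m(\lambda)$. Hence the residue of $P_m^{-1}$ at $\lambda$ is $q_\lambda\xi_m(\lambda)\eta_m(\lambda)$, and its last diagonal entry shows that $q_\lambda=a_{m-1}(\lambda)/a_m'(\lambda)$. The left hand sides of \eqref{eq:pf} vanish at infinity, so \eqref{eq:pf} follows. The residue of $v_mP_m^{-1}u_m$ is $\beta_\lambda\tilde\gamma_\lambda$, where $\tilde\gamma_\lambda=\gamma_\lambda/q_\lambda$. Taking residues in
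\begin{equation}\label{eq:schur}
a_{m+1}/a_m=p_m-v_mP_m^{-1}u_m
\end{equation}
gives \eqref{eq:bg}.

Now fix a generic $P_m$. The maps $u_m\mapsto\beta$ and $v_m\mapsto\tilde\gamma$ are linear maps of $\C^{mk}$. The bilinear form $\sum_\lambda\beta_\lambda\tilde\gamma_\lambda$ is the coefficient of $z^{-1}$ in the expansion of $v_mP_m^{-1}u_m$ at infinity. Since $P_m^{-1}=z^{-k}(I_m+O(1/z))$, its matrix in the monomial bases is block antitriangular with identity blocks on the antidiagonal. Thus both maps are invertible, and $\mathrm du_m\dd v_m=\mathrm d\beta\dd\tilde\gamma$.

Fix also $\beta$, with nonzero entries, and divide $a_{m+1}$ by $a_m$. Passing to quotient and remainder has Jacobian $1$. By \eqref{eq:schur}, the quotient is $p_m$ minus a polynomial of degree less than $k$ determined by $v_m$. The remainder takes the value $-a_m'(\lambda)\beta_\lambda\tilde\gamma_\lambda$ at each $\lambda\in Z_m$. So $(\tilde\gamma,p_m)\mapsto a_{m+1}$ is a bijection. Evaluation on $Z_m$ has determinant $\pm\Delta(Z_m)$, and $\prod_\lambda|a_m'(\lambda)|=|\Delta(Z_m)|^2$. Therefore
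\[
\mathrm du_m\dd v_m\dd p_m=|\Delta(Z_m)|^{-2}\dd a_{m+1}\prod_{\lambda\in Z_m}\frac{\mathrm d\beta_\lambda}{|\beta_\lambda|^2}.
\]
The Vandermonde factor cancels against $\mathrm da_m=|\Delta(Z_m)|^2\dd Z_m$, and induction on $m$ gives the bijection and \eqref{eq:jac}. In particular generic polynomials exist, so the others form a proper algebraic set, which is null.
\end{proof}

\subsection{A rational solution of the Toda lattice}\label{sec:toda}

Let $\pi_j(x)$ be the coefficient of $w^j$ in $(1+w)^ne^{xw}$, and define
\[
\tau_m(x)=\det\big[\pi_{n-m+j-i}(x)\big]_{i,j=1}^m,\qquad
\Theta(x)=\sum_{j=0}^{n-1}\binom{2n-2-j}{n-1}\frac{x^j}{j!}.
\]
Note that $\tau_0=\tau_n=1$. It is classical that determinants of this kind solve the Toda equations \cite{Hir}. What singles out this solution is its logarithmic derivative at $0$.

\begin{lemma}\label{lem:tau}
For $1\le m<n$, the polynomial $\tau_m$ has degree $m(n-m)$ and positive coefficients, and
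\[
-(\log\tau_m)''=\frac{\tau_{m-1}\tau_{m+1}}{\tau_m^2},\qquad
\frac{\tau_m'(0)}{\tau_m(0)}=\frac{n-m}2,\qquad \tau_{n-1}=\Theta.
\]
\end{lemma}

\begin{proof}
Since $\pi_j'=\pi_{j-1}$, reversing the columns gives $\tau_m=(-1)^{m(m-1)/2}\det[\pi_{n-1}^{(i+j-2)}]$. The Desnanot--Jacobi identity then reads $(\tau_m')^2-\tau_m\tau_m''=\tau_{m-1}\tau_{m+1}$.

For the other claims we use standard facts on Schur functions \cite[Ch.~I]{Mac}. By the Jacobi--Trudi formula, $\tau_m$ is a specialization of the Schur function of the rectangle $R$ with $m$ rows and $n-m$ columns. Separating the factors $(1+w)^n$ and $e^{xw}$ gives
\[
\tau_m(x)=\sum_{\mu\subset R}s_{\mu'}(1^n)f^{R/\mu}\frac{x^{|R/\mu|}}{|R/\mu|!},\qquad
s_{\mu'}(1^n)=\frac{f^\mu}{|\mu|!}\prod_{(i,j)\in\mu}(n+i-j)>0,
\]
where $f$ counts standard tableaux. This yields the degree and the positivity. Removing the corner of $R$ leaves $f^R$ unchanged and deletes a factor $2m$ from the product, so $\tau_m'(0)/\tau_m(0)=|R|/(2m)$. For $m=n-1$ the rectangle is a column, so $\tau_{n-1}$ is the coefficient of $w^{n-1}$ in $(1-w)^{-n}e^{xw}$, which is $\Theta$.
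\end{proof}

Given $s>0$, define for $x\in\R$
\[
t_m(x)=\log\big(s^{-m(n-m)}\tau_m(s|x|)\big),\qquad g_m=t_{m-1}-2t_m+t_{m+1}.
\]
Then $t_0=t_n=0$. For $1\le m<n$, Lemma \ref{lem:tau} gives
\begin{equation}\label{eq:g}
t_m''=s(n-m)\delta_0-e^{g_m},\qquad e^{g_m(x)}\asymp(1+|x|)^{-2},\qquad
|t_m'(x)|+|g_m'(x)|\le\frac K{1+|x|},
\end{equation}
where the first relation holds in the sense of distributions.

A \emph{profile} is a family of compactly supported positive measures $\nu_1,\dots,\nu_n$ on $\R$ such that $\nu_m$ has mass $m$. We associate with it $\phi_0=0$ and
\[
\phi_m(x)=\int\max(x,x')\dd\nu_m(x'),\qquad \psi_m=2\phi_m-\phi_{m-1}-\phi_{m+1}\quad(1\le m<n).
\]
Each $\psi_m$ vanishes to the right of all the supports and is constant to their left.

\begin{lemma}\label{lem:dual}
For $n\ge2$, every profile and every $s>0$,
\[
\sum_{m=1}^{n-1}\Big(\int_\R e^{g_m}\psi_m\dd x-\int g_m\dd\nu_m\Big)
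=s\big(n\phi_1(0)-\phi_n(0)\big)+\int t_{n-1}\dd\nu_n .
\]
\end{lemma}

\begin{proof}
We have $\phi_m''=\nu_m$, with $\nu_0=0$. By \eqref{eq:g}, two integrations by parts produce no boundary terms and give
\[
\int e^{g_m}\psi_m\dd x=s(n-m)\psi_m(0)-\int t_m\dd(2\nu_m-\nu_{m-1}-\nu_{m+1}).
\]
Sum over $m$, and note that $\sum_m(n-m)\psi_m=n\phi_1-\phi_n$.
\end{proof}

\section{Volume of the stability region for $n\times n$ monic complex matrix polynomials of degree $k$, in the limit $k\to\infty$}\label{sec:vol}

For $y\in\R$ and $h>y_+$, put $r=e^{y\ell}=k^{y/(2k)}$ and
\[
\mathcal V(h,y)=\{P:\ \rho(P)<r,\ \|P\|_2^2\le k^h\},\qquad
\kappa(h,y)=\inf_{s>0}\frac{e^{s(h-y_+)}\,\Theta(s|y|)}{s^{n-1}}.
\]
The function $\log\kappa$ is finite and concave in $h$, hence continuous. If $n=1$ then $\kappa=1$. If $n\ge2$ the infimum is attained, so $\kappa$ is strictly increasing in $h$. For $y=0$,
\begin{equation}\label{eq:kappa0}
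\kappa(h,0)=\binom{2n-2}{n-1}\Big(\frac{eh}{n-1}\Big)^{n-1}.
\end{equation}

The following informal picture guides the proof. Suppose that the zeros of $a_m$ are evenly spread in angle, and that their values of $x(\lambda)$ are distributed as $k\nu_m$. Then $\log|a_m|\approx L\phi_m$, so \eqref{eq:bg} gives $|\beta_\lambda\gamma_\lambda|\approx\ell^2e^{-L\psi_m}$. The sums \eqref{eq:pf} stay moderate when $|\beta_\lambda|$ and $|\gamma_\lambda|$ are at most about $\ell$. This leaves $\log|\beta_\lambda|$ free in an interval of length $L\psi_m$. Each of the $n(n-1)k/2$ pairs $(\lambda,\beta_\lambda)$ thus contributes two factors $L$ to \eqref{eq:jac}, one from $|\lambda|$ and one from $|\beta_\lambda|$. The optimal profile is identified by Lemma \ref{lem:dual}.

\begin{theorem}\label{thm:vol}
Fix $n\ge1$, $y\in\R$ and $h>y_+$. Then, for $k\to\infty$,
\[
\vol\mathcal V(h,y)=\frac{r^{N(N+1)}}{N!}\Big(\frac{\log k}k\Big)^{n(n-1)k}\kappa(h,y)^{N}e^{o(k)}.
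\]
\end{theorem}

For $n=1$ this follows from \eqref{eq:kostlan} and Lemma \ref{lem:flat}. In the rest of the section $n\ge2$, the parameter $s$ attains the infimum defining $\kappa(h,y)$, and sums over $m$ run from $1$ to $n-1$. Note that $(\log k)/k=2\ell$.

\begin{proof}[Proof of the upper bound]
We bound the $\Omega$-measure of each fibre $\{a_n=\text{const}\}$ by sorting its elements into a small number of types, and then we integrate over $a_n$. Fix a small $\ve>0$. Constants do not depend on $\ve$. The terms $o(k)$ may depend on $\ve$, but not on $P$.

\medskip\noindent\emph{1. Reduction by a similarity.}
Let $U_m=\log|a_m|$, and let $\Phi_m(z)=\log\|\wedge^mP(z)\|$ be the logarithm of the product of the $m$ largest singular values of $P(z)$. The function $\Phi_m$ is subharmonic, and $e^{\Phi_m}$ bounds every $m\times m$ minor. The sequence $\Phi_m$ is concave in $m$, with $\Phi_0=0$ and $\Phi_n=U_n$. Consequently
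\[
D:=\sum_m(\Phi_m-U_m)\ge0,\qquad \Psi_m:=2\Phi_m-U_{m-1}-U_{m+1}\ge0 .
\]
Lemma \ref{lem:coord} shows that
\begin{equation}\label{eq:range}
\big|\log|\beta_\lambda/\gamma_\lambda|\big|\le\Psi_m(\lambda),\qquad\lambda\in Z_m .
\end{equation}
Define $\theta_m(z)=e^{g_m(x(z))}/(4\ell^2|z|^2)$, so that $\int_\C\theta_m=(2\ell)^{-1}\int_\R e^{g_m}\le K/\ell$.

Let $S$ be the random matrix of Lemma \ref{lem:sim}. After $P$ is replaced by $S^{-1}PS$, we have $\E D(z)\le K$ whenever $a_n(z)\ne0$. This replacement preserves $\vol$ and $a_n$, and it increases $\|P\|_2$ by a factor at most $3$. By Markov's inequality and Fubini's theorem, $\vol\mathcal V(h,y)\le2\vol\mathcal G$, where $\mathcal G$ is the set of generic $P$ such that
\[
\rho(P)<r,\qquad\|P\|_2\le3e^{hL},\qquad \ell\sum_m\int D\theta_m+\avg_{|z|=1/2}D\le K .
\]

\medskip\noindent\emph{2. Estimates on $\mathcal G$.}
For $P\in\mathcal G$ consider the profile $\nu_m=k^{-1}\sum_{\lambda\in Z_m}\delta_{x(\lambda)}$, $1\le m\le n$. By Jensen's formula, the mean of $U_m$ on the circle $x(z)=x$ is $L\phi_m(x)$. Hence $\phi_1(0)\le h+K/L$, and $2\int\Psi_m\theta_m\le k\int e^{g_m}\psi_m+K/\ell$. Put
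\[
W=2\sum_m\int\Psi_m\theta_m,\qquad G=\sum_m\sum_{\lambda\in Z_m}g_m(x(\lambda)),\qquad
H=\sum_{\mu\in Z_n}F(x(\mu)),
\]
where $F(x)=s(h-x_+)+t_{n-1}(x)$. Lemma \ref{lem:dual} gives
\begin{equation}\label{eq:WG}
W-G\le H+K/\ell .
\end{equation}
The functions $g_m$ are bounded above, and $F$ is bounded below on $x\le y$. So, for a suitable constant $K_0$, the quantity $\tilde H=H+K_0k$ satisfies $\tilde H\ge\max(W,k)$. Both $H$ and $\tilde H$ depend only on $a_n$.

Next we count the zeros outside the annulus $\mathcal A=\{1/2\le|z|\le2\}$. The norm bound gives $\Phi_m(z)\le KL+mk\log^+|z|$, whence
\begin{equation}\label{eq:mahler}
\sum_{\lambda\in Z_m}\log^+|\lambda|=\avg_\T U_m\le KL .
\end{equation}
In particular, all zeros lie in a disc $|z|\le k^{K}$. Put $R=\sum_{\mu\in Z_n}\min(1,\log^+|\mu|^{-1})$. Concavity gives $U_m\ge\frac mnU_n-D$, so the mean of $U_m$ on $|z|=1/2$ is at least $-R-K$. Each zero in $|z|<1/2$ contributes $\log2$ to the difference between the means on the two circles, and no zero contributes a negative amount. Therefore
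\begin{equation}\label{eq:far}
\#(Z_m\setminus\mathcal A)\le K(L+R).
\end{equation}

\medskip\noindent\emph{3. Types.}
Let $\omega(z)=\ell+\big||z|-1\big|$. By \eqref{eq:g}, on $1/4\le|z|\le4$ we have
\begin{equation}\label{eq:slow}
\theta_m\asymp\omega^{-2},\qquad|\nabla\log\theta_m|+|\nabla\log\omega|\le K/\omega .
\end{equation}
Cut $\mathcal A$ along circles and radii into cells $Q$ such that $\operatorname{diam}Q\le\ve^2\omega(z)$ and $|Q|\ge c\ve^4\omega(z)^2$ for all $z\in Q$. There are at most $K\ve^{-4}/\ell=o(k)$ cells. Let $B_z$ be the disc with centre $z$ and radius $\ve\omega(z)$, and let $Q^*=\bigcup_{z\in Q}B_z$. Define $w_{m,Q}$ as the least integer greater than
\[
\sup_{z\in Q}\avg_{B_z}\Psi_m+\ve^{-1}\#\big((Z_{m-1}\cup Z_{m+1})\cap Q^*\big).
\]
We add one more cell $Q_\infty=\{|z|\le k^K\}\setminus\mathcal A$, with $w_{m,Q_\infty}=k^2$. The \emph{type} of $P$ is the list of all $w_{m,Q}$ and all $N_{m,Q}=\#(Z_m\cap Q)$, for $1\le m<n$.

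Write $\theta_{m,Q}=\inf_Q\theta_m$. We claim that
\begin{equation}\label{eq:sumw}
\sum_m\sum_{Q\ne Q_\infty}2w_{m,Q}\theta_{m,Q}|Q|\le(1+K\ve)W+K\ve k+K/\ell .
\end{equation}
If $z,z'\in Q$, then $B_z$ lies in the disc with centre $z'$ and radius $(1+K\ve)\ve\omega(z')$. As $\Psi_m\ge0$, the supremum in $w_{m,Q}$ is at most $1+K\ve$ times the mean of $\Psi_m$ on this larger disc. Integrating against $\theta_m(z')\dd z'$, and using Fubini's theorem and \eqref{eq:slow}, we get the first term. Each zero belongs to $Q^*$ only for cells of total $\theta_m$-mass at most $K\ve^2$, which gives the second term. The third comes from rounding.

Fix $a_n$. Since $\theta_{m,Q}|Q|\ge c\ve^4$, inequality \eqref{eq:sumw} bounds the sum of the $w_{m,Q}$, $Q\ne Q_\infty$, by $K\ve^{-4}\tilde H$. For any $t>0$, there are at most $e^{tA}(1-e^{-t})^{-d}$ lists of $d$ nonnegative integers with sum at most $A$. Taking $t=\ve^5$, we see that the fibre contains at most $\exp(K\ve\tilde H+o(k))$ types.

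\medskip\noindent\emph{4. The measure of one type.}
For $z\in Q\ne Q_\infty$, let $Y_m^\pm(z)$ be the mean of $\log^+(\ve\omega(z)/|z-\mu|)$ over $\mu\in Z_{m\pm1}\cap Q^*$. For $z\in Q_\infty$, let it be the mean of $\log^+(1/|z-\mu|)$ over $\mu\in Z_{m\pm1}$. Empty means are zero. For large $k$,
\begin{equation}\label{eq:pointwise}
\Psi_m(z)\le w_{m,Q}\big(1+\ve Y_m^+(z)+\ve Y_m^-(z)\big),\qquad z\in Q .
\end{equation}
On $\mathcal A$ this follows from $\Phi_m(z)\le\avg_{B_z}\Phi_m$ and $\avg_{B_z}\log|\cdot-\mu|\le\log\max(\ve\omega(z),|z-\mu|)$. On $Q_\infty$ it follows from $\Phi_m\le Kk\log k$.

Once all zeros are fixed, so is $\beta_\lambda\gamma_\lambda$. The set where $|\log|\beta_\lambda/\gamma_\lambda||\le w$ then has measure $2w$ with respect to $\mathrm d\beta_\lambda/|\beta_\lambda|^2$. By \eqref{eq:range} and \eqref{eq:pointwise}, the $\Omega$-measure of a type is at most
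\begin{equation}\label{eq:type}
\prod_{m,Q}\frac{(2w_{m,Q}|Q|)^{N_{m,Q}}}{N_{m,Q}!}\cdot
\E\prod_{m,\pm}\exp\Big(\ve\sum_{\lambda\in Z_m}Y_m^\pm(\lambda)\Big),
\end{equation}
where now the zeros are independent and uniform in their cells.

We have $\avg_Q|z-\mu|^{-1}\le K|Q|^{-1/2}$ for every $\mu$. By convexity, $\avg_Q\exp Y_m^\pm\le K/\ve$, whatever $Z_{m\pm1}$ is. For $2n\ve\le1$ it follows that $\avg_Q\exp(2n\ve Y^\pm_m)\le(K/\ve)^{2n\ve}$. Apply H\"older's inequality with exponent $2n$ to the factors indexed by $(m,\pm)$, and in each factor integrate over $Z_m$ first. The expectation in \eqref{eq:type} is then at most $\exp(K\ve\log(1/\ve)k)$.

To bound the first product in \eqref{eq:type}, choose any $P\in\mathcal G$ in the fibre that has the given type. For $Q\ne Q_\infty$ use $A^j/j!\le\theta^{-j}e^{\theta A}$ with $\theta=\theta_{m,Q}$. Each zero $\lambda\in Z_m\cap Q$ contributes
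\[
\theta_{m,Q}^{-1}\le e^{K\ve}\,4\ell^2|\lambda|^2e^{-g_m(x(\lambda))}.
\]
Each zero in $Q_\infty$ contributes at most $2k^2|Q_\infty|\le k^K4\ell^2e^{-g_m(x(\lambda))}$. By \eqref{eq:mahler}, \eqref{eq:far} and \eqref{eq:sumw}, the product is at most
\[
(2\ell)^{n(n-1)k}\exp\big(W-G+K\ve\tilde H+KLR+o(k)\big).
\]
We now use \eqref{eq:WG} and sum over the types. For some constant $K_1$, the fibre of $\mathcal G$ over $a_n$ has measure at most
\begin{equation}\label{eq:fibre}
(2\ell)^{n(n-1)k}\exp\big((1+K_1\ve)H+KLR+K\ve\log(1/\ve)k+o(k)\big).
\end{equation}

\medskip\noindent\emph{5. Integration over $a_n$.}
The function $\exp((1+K_1\ve)H+KLR)$ has the form $\prod_{\mu\in Z_n}f(|\mu|)$, so \eqref{eq:kostlan} applies. By \eqref{eq:g}, $F(x)\le F(y)+K\log(1+y-x)$ for $x\le y$. Hence
\[
f\big(re^{-E/(2j)}\big)\le e^{(1+K_1\ve)F(y)+KL\ell}\Big(1+\frac E{j\ell}\Big)^Ke^{KL\min(1,E/j)} .
\]
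By the Cauchy--Schwarz inequality, the product of the last two factors has mean at most $(1+K/(j\ell))^Ke^{KL/j}$ if $j\ge\sqrt k$, and at most $e^{KL}$ otherwise. The product of these bounds over $j\le N$ is $\exp O(k\log L/L)=e^{o(k)}$. Since $F(y)=\log\kappa(h,y)$, integrating \eqref{eq:fibre} proves the upper bound up to a factor $\exp(K\ve\log(1/\ve)k)$. Finally, $\ve$ is arbitrary.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\delta>0$. Let $\nu_m=f_m\dd x$ for $m<n$, and $\nu_n=n\delta_y$, be the profile of Lemma \ref{lem:profile}. We construct matrix polynomials through Lemma \ref{lem:coord}, and then bound their norm.

\medskip\noindent\emph{1. Choice of the coordinates.}
By Lemma \ref{lem:flat}, the polynomials $a_n\in\mathcal S_N(r)$ such that
\[
\log|a_n(z)|\le L\big(\phi_n(x(z))+\delta/2\big)\quad\text{for all }z\ne0
\]
have volume $e^{o(k)}r^{N(N+1)}/N!$. Choose such an $a_n$, and choose $(Z_1,\dots,Z_{n-1})$ in the set of Lemma \ref{lem:place}. For large $k$, that lemma and \eqref{eq:bg} give $|\beta_\lambda\gamma_\lambda|\le\ell^2e^{L(\delta-\psi_m(x(\lambda)))}$ for $\lambda\in Z_m$. Let $\beta_\lambda$ range over
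\[
\ell e^{-L\psi_m(x(\lambda))}\le|\beta_\lambda|\le\ell e^{\delta L}.
\]
Then also $|\gamma_\lambda|\le\ell e^{\delta L}$. This range has measure $2L(\psi_m(x(\lambda))+\delta)$ with respect to $\mathrm d\beta_\lambda/|\beta_\lambda|^2$. Since $2L\cdot2\ell/k=(2\ell)^2$, Lemmata \ref{lem:profile} and \ref{lem:place} show that, for almost every such $a_n$, our choices have $\Omega$-measure at least
\[
(2\ell)^{n(n-1)k}\exp\Big(k\sum_m\int f_m\Big(1+\log\frac{\psi_m+\delta}{f_m}\Big)-o(k)\Big)
\ge(2\ell)^{n(n-1)k}\kappa(h,y)^Ne^{-\delta k-o(k)} .
\]

\medskip\noindent\emph{2. The norm.}
By \eqref{eq:pf} and Lemma \ref{lem:place}(c),
\[
\|\xi_{m+1}(z)\|\le1+KL^6e^{\delta L}\max_{\lambda\in Z_m}\|\xi_m(\lambda)\|
\]
for $z\in\T$, and also for $z\in Z_{m+1}$ if $m+1<n$. The same holds for $\eta_{m+1}$. By induction, all $\xi_m$ and $\eta_m$ have norm at most $e^{2n\delta L}$ on $\T$ when $k$ is large.

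Let $\Xi$ be the unit upper triangular matrix with columns $\xi_m$, and let $\Gamma$ be the unit lower triangular matrix with rows $\eta_m$, both padded with zeros. Then
\[
\Gamma P\Xi=\operatorname{diag}(a_1/a_0,\dots,a_n/a_{n-1}).
\]
Since $\psi_m>-\delta$ and $\phi_1(0)\le h+\delta$, we have $\phi_m(0)-\phi_{m-1}(0)\le h+m\delta$ for $1\le m\le n$. So the diagonal entries have modulus at most $e^{(h+(n+1)\delta)L}$ on $\T$. The entries of $\Xi^{-1}$ and $\Gamma^{-1}$ are polynomials of degree less than $n$ in those of $\Xi$ and $\Gamma$. Hence $\|P\|_2\le e^{(h+K_2\delta)L}$ for large $k$, where $K_2$ depends only on $n$.

All the polynomials constructed thus lie in $\mathcal V(h+K_2\delta,y)$. Replace $h$ by $h-K_2\delta$, let $\delta\to0$, and use the continuity of $\kappa$.
\end{proof}

\section{Probability of stability for $n\times n$ monic complex Gaussian matrix polynomials of degree $k$, in the limit $k\to\infty$}\label{sec:prob}

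With respect to $\vol$, a Gaussian $P$ has density $\exp(n-\|P\|_2^2)$. Up to factors $e^{o(k)}$, this density acts as a sharp cutoff at $h=1$.

\begin{theorem}\label{thm:prob}
Let $P$ be as in \eqref{eq:P}, where the entries of the $C_j$ are i.i.d.\ standard complex Gaussian variables. Fix $n\ge1$ and $y<1$. Then, for $k\to\infty$,
\[
\Prob\big(\rho(P)<k^{y/(2k)}\big)^{1/(nk)}=(1+o(1))\,\frac en\,\kappa(1,y)\,\frac{(\log k)^{n-1}}{k^{\,n(1-y/2)}} .
\]
In particular, \eqref{eq:main} holds. If $n\ge2$ then, conditionally on $\rho(P)<k^{y/(2k)}$, the ratio $\log\|P\|_2^2/\log k$ tends to $1$ in probability.
\end{theorem}

\begin{proof}
Let $y_+<h<1<h'$. The density is at most $1$ everywhere, and at least $\exp(-k^h)$ on $\mathcal V(h,y)$. Markov's inequality applied to $\exp(\|P\|_2^2/2)$ gives
\begin{equation}\label{eq:tail}
\Prob\big(\|P\|_2^2>k^{h'}\big)\le2^{n^2k}\exp\big((n-k^{h'})/2\big).
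\end{equation}
This is negligible compared with the volumes in Theorem \ref{thm:vol}. So, for large $k$,
\[
e^{-k^h}\vol\mathcal V(h,y)\le\Prob(\rho(P)<r)\le2\vol\mathcal V(h',y).
\]
Apply Theorem \ref{thm:vol}, let $h,h'\to1$, and use $r^{N+1}\sim k^{ny/2}$ and $(N!)^{1/N}\sim N/e$. This proves the formula. Together with \eqref{eq:kappa0}, it gives \eqref{eq:main}.

If $n\ge2$, then $\kappa(h,y)<\kappa(1,y)$, so the conditional probability of $\|P\|_2^2\le k^h$ is exponentially small. The last claim follows from this and \eqref{eq:tail}.
\end{proof}

\begin{remark}
The usual sufficient conditions for stability, such as $\sum_j\|C_j\|<1$ or $\max_\T\|P(z)-z^kI_n\|<1$, force $\|P\|_2^2\le2n$. For $n\ge2$ we have $\kappa(h,0)\to0$ as $h\to0$. The fraction of stable Gaussian polynomials that such conditions certify therefore decays faster than any exponential in $k$.
\end{remark}

\begin{remark}
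Suppose that the entries are i.i.d.\ copies of a variable $X$ with $\E e^{c|X|^2}<\infty$, whose density in our normalization satisfies $p(0)e^{-K|z|^2}\le p(z)\le p(0)$. The same proof applies, and the probability is multiplied by $p(0)^{n^2k}e^{o(k)}$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For constant size and growing degree, we have determined up to a factor $e^{o(k)}$ the probability that a Gaussian monic complex matrix polynomial is stable. We have done the same for the lower tail of its spectral radius at $k^{y/(2k)}$, $y<1$.

Several cases are not covered. For $y\ge1$ the cutoff $h=1$ falls outside the range of Theorem \ref{thm:vol}, and it would be interesting to connect this regime with the fixed radius results of \cite{FKP}. Our estimates are not uniform in $n$. We have also not treated real coefficients, or a prescribed positive number of unstable eigenvalues.

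\begin{thebibliography}{99}\small
\bibitem{BN1} G.~Barbarino and V.~Noferini. The limit empirical spectral distribution of Gaussian monic complex matrix polynomials. \emph{J. Theoret. Probab.}, doi:10.1007/s10959-022-01163-3; arXiv:2005.07501.
\bibitem{BN2} G.~Barbarino and V.~Noferini. The limit empirical spectral distribution of complex matrix polynomials. arXiv:2102.02058.
\bibitem{CV} S.-J.~Chern and J.~D.~Vaaler. The distribution of values of Mahler's measure. \emph{J. Reine Angew. Math.}, 540:1--47, 2001.
\bibitem{CGM} A.~Cima, A.~Gasull, and V.~Ma\~nosa. Stability index of linear random dynamical systems. \emph{Electron. J. Qual. Theory Differ. Equ.}, 2021; arXiv:1904.05725.
\bibitem{Fam} A.~T.~Fam. The volume of the coefficient space stability domain of monic polynomials. In \emph{Proc. IEEE Int. Symp. Circuits and Systems}, 1989.
\bibitem{FI} P.~J.~Forrester and J.~R.~Ipsen. A generalisation of the relation between zeros of the complex Kac polynomial and eigenvalues of truncated unitary matrices. \emph{Probab. Theory Related Fields}, 175, 2019.
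\bibitem{FKP} Y.~V.~Fyodorov, B.~A.~Khoruzhenko, and T.~Prellberg. Zeros of conditional Gaussian analytic functions, random sub-unitary matrices and $q$-series. arXiv:2412.06086.
\bibitem{GKLO} A.~Gerasimov, S.~Kharchev, D.~Lebedev, and S.~Oblezin. On a class of representations of the Yangian and moduli space of monopoles. \emph{Comm. Math. Phys.}, 260:511--525, 2005.
\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman. \emph{Matrix Polynomials}. SIAM, 2009.
\bibitem{Heaps} S.~E.~Heaps. Enforcing stationarity through the prior in vector autoregressions. arXiv:2004.09455.
\bibitem{Hir} R.~Hirota. \emph{The Direct Method in Soliton Theory}. Cambridge University Press, 2004.
\bibitem{KK} R.~Killip and R.~Kozhan. Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices. \emph{Comm. Math. Phys.}, 349, 2017.
\bibitem{Kostlan} E.~Kostlan. On the spectra of Gaussian matrices. \emph{Linear Algebra Appl.}, 162--164:385--388, 1992.
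\bibitem{Kri} M.~Krishnapur. From random matrices to random analytic functions. \emph{Ann. Probab.}, 37:314--346, 2009.
\bibitem{Mac} I.~G.~Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, second edition, 1995.
\bibitem{Mah} K.~Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.}, 37:341--344, 1962.
\bibitem{Piccolo} D.~Piccolo. The size of the stationarity and invertibility region of an autoregressive-moving average process. \emph{J. Time Ser. Anal.}, 3, 1982.
\bibitem{SZ} R.~Shah and E.~Zeng. Spectra of random polynomial matrices: the petaloid law. arXiv:2609.40232.
\bibitem{Sha} A.~Shapiro. Poisson geometry of monic matrix polynomials. arXiv:1405.3909.
\bibitem{Sim} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society, 2005.
\bibitem{ZZ} O.~Zeitouni and S.~Zelditch. Large deviations of empirical measures of zeros of random polynomials. \emph{Int. Math. Res. Not.}, 2010.
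\end{thebibliography}

\appendix
\section{Appendix: Technical results}\label{sec:app}

\subsection{Stable scalar polynomials of small norm}

A mild bound on the maximum modulus costs only a subexponential factor in volume.

\begin{lemma}\label{lem:flat}
Fix $\delta>0$. The polynomials $a\in\mathcal S_N(r)$ such that $|a(z)|\le N^\delta\max(r,|z|)^N$ for all $z$ have volume $e^{o(N)}r^{N(N+1)}/N!$, uniformly in $r>0$.
\end{lemma}

\begin{proof}
By scaling and the maximum principle, it suffices to take $r=1$ and $z\in\T$. Let $A_0=1$ and $A_j=zA_{j-1}+\alpha_jA_{j-1}^*$, where $A_{j-1}^*(z)=z^{j-1}\overline{A_{j-1}(1/\bar z)}$. This recursion is a bijection from $\{|\alpha_1|,\dots,|\alpha_N|<1\}$ onto $\mathcal S_N(1)$ \cite[Sec.~1.7]{Sim}. The constant term of $A_j$ is $\alpha_j$. Its other $j-1$ free coefficients are obtained from those of $A_{j-1}$ by the identity plus an antilinear map whose square is $|\alpha_j|^2$. Thus step $j$ has real Jacobian $(1-|\alpha_j|^2)^{j-1}$. For a uniform element of $\mathcal S_N(1)$, the $\alpha_j$ are therefore independent and rotation invariant, with $|\alpha_j|^2\sim\mathrm{Beta}(1,j)$; compare \cite{KK}.

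Condition on $|\alpha_j|\le1/N$ for all $j\le N/\log^2N$. This event has probability at least $N^{-2N/\log^2N}=e^{-o(N)}$. Fix an integer $p>1/\delta$. On $\T$ we have $|A_{j-1}^*|=|A_{j-1}|$, so rotation invariance gives
\[
\E|A_N(z)|^{2p}=\prod_j\E|1+\alpha_j|^{2p}\le e^{2p}\prod_{N/\log^2N<j\le N}(1+K/j)\le(\log N)^K .
\]
Also $\max_\T|A_N|^{2p}\le(pN+1)\avg_\T|A_N|^{2p}$. By Markov's inequality, for large $N$ we have $\max_\T|A_N|\le N^{1/p}$ with conditional probability at least $1/2$.
\end{proof}

\subsection{Leading minors after a random similarity}

After a well conditioned random similarity, a leading minor is typically comparable to the largest minor of the same size.

\begin{lemma}\label{lem:sim}
Let $S=I_n+X$, where the entries of $X$ are independent and uniform on the circle $|z|=1/(2n)$. Then $\|S\|\|S^{-1}\|\le3$. There is a constant $K$, depending only on $n$, such that for every invertible $A\in\C^{n\times n}$ and every $m\le n$,
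\[
\E\Big[\log\|\wedge^m(S^{-1}AS)\|-\log\big|\det(S^{-1}AS)_m\big|\Big]\le K .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|X\|\le1/2$. For an operator $B$ on $\wedge^m\C^n$, let $f_B(S)$ be the first diagonal entry of $(\wedge^m\adj S)B(\wedge^mS)$. It is a polynomial of bounded degree in the entries of $X$, and it is linear in $B$.

Suppose that $f_B=0$. Any decomposable $m$-covector $\alpha$ and decomposable $m$-vector $\alpha'$ with $\langle\alpha,\alpha'\rangle=1$ are the wedge products of the first $m$ rows of $S^{-1}$ and of the first $m$ columns of $S$, for some invertible $S$. Hence $\langle\alpha,B\alpha'\rangle=0$ for all such pairs. By scaling and continuity this extends to all decomposable pairs, so $B=0$.

The map $B\mapsto f_B$ is thus injective, and some coefficient of $f_B$ has modulus at least $c\|B\|$. Mahler's inequality \cite{Mah} bounds each coefficient of a polynomial by its geometric mean on the torus, times a constant depending only on the degrees. So $\E\log|f_B(S)|\ge\log\|B\|-K$. For $B=\wedge^mA$ we have $f_B(S)=(\det S)^m\det(S^{-1}AS)_m$ and $\|\wedge^m(S^{-1}AS)\|\le3^m\|B\|$. As $\det S$ is bounded, the claim follows.
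\end{proof}

\subsection{The profile used in Section \ref{sec:vol}}

The next lemma shows that the bound furnished by the Toda solution is attained in the limit.

\begin{lemma}\label{lem:profile}
Let $n\ge2$, $h>y_+$ and $\delta>0$. There exist $T>|y|$ and continuous positive functions $f_1,\dots,f_{n-1}$ on $[-T,T]$ such that $\nu_m=f_m\dd x$ and $\nu_n=n\delta_y$ form a profile with
\[
\psi_m>-\delta,\qquad\phi_1(0)\le h+\delta,\qquad
\sum_{m=1}^{n-1}\int_{-T}^Tf_m\Big(1+\log\frac{\psi_m+\delta}{f_m}\Big)\ge n\log\kappa(h,y)-\delta .
\]
\end{lemma}

\begin{proof}
Let $s$ minimize $\Lambda(s)=s(h-y_+)+\log(s^{1-n}\Theta(s|y|))$, and let $g_m$ be the corresponding functions. On $[-T,T]$ consider the linear system
\begin{equation}\label{eq:lin}
\chi_m''=2f_m-f_{m-1}-f_{m+1},\qquad f_m=e^{g_m}\chi_m,\qquad\chi_m'(\pm T)=0\qquad(1\le m<n),
\end{equation}
where $f_0=0$ and $f_n=n\delta_y$.

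The operator $-\mathrm d^2/\mathrm dx^2+2e^{g_m}$ with Neumann conditions has an inverse $\mathcal R_m$ with positive continuous kernel, and $\int2e^{g_m}\mathcal R_mf=\int f$. Iterate $\chi_m=\mathcal R_m(f_{m-1}+f_{m+1})$, starting from $\chi=0$. The increments are nonnegative. The masses of the increments of the $f_m$ evolve as a simple random walk killed at $0$ and $n$, so they decay geometrically. The iteration therefore converges uniformly to a positive continuous solution of \eqref{eq:lin}. Integrating \eqref{eq:lin} shows that $\int f_m$ is linear in $m$, hence equal to $m$. So we have a profile. Comparing second derivatives and the data at $T$, we find $\psi_m=\chi_m-\chi_m(T)$ on $[-T,T]$.

We claim that the $\chi_m$ stay bounded, and that $\chi_m(T)\to0$, as $T\to\infty$. Let $\Sigma=\frac12\sum_mm(n-m)\chi_m$. Away from $y$, \eqref{eq:lin} and \eqref{eq:g} give
\[
\Sigma''=\sum_{m<n}f_m\ge c(1+|x|)^{-2}\Sigma .
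\]
Hence $\Sigma$ increases up to $y$ and decreases afterwards, with $|\Sigma'|\le\binom n2$. Integration over $(y,y+1)$ gives $\binom n2\ge c\big(\Sigma(y)-\binom n2\big)$, so $\Sigma\le K$. Moreover,
\[
K\ge\Sigma(y)-\Sigma(T)=\int_y^T(x-y)\Sigma''\dd x\ge c\,\Sigma(T)\log T,
\]
and the claim follows.

Let $\mathcal E_T=\sum_{m<n}\int f_m(1+\log(\chi_m/f_m))$ and $d_T=\phi_1(0)-h$. Take any $\tilde s>0$, with corresponding functions $\tilde g_m$. By Lemma \ref{lem:dual}, the claim and the integrability of $e^{\tilde g_m}$, we have as $T\to\infty$
\[
n\Lambda(\tilde s)+n\tilde sd_T+o(1)=\sum_{m<n}\int_{-T}^T\big(e^{\tilde g_m}\chi_m-\tilde g_mf_m\big)\dd x\ge\mathcal E_T .
\]
The inequality holds pointwise for the integrands, and it is an equality for $\tilde s=s$. Thus $(s-\tilde s)d_T\le\Lambda(\tilde s)-\Lambda(s)+o(1)$. Since $\Lambda'(s)=0$, letting $\tilde s\to s$ from either side shows that $d_T\to0$. Then $\mathcal E_T\to n\Lambda(s)=n\log\kappa(h,y)$. For large $T$ we also have $\psi_m+\delta\ge\chi_m>0$ on $[-T,T]$, and the lemma follows.
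\end{proof}

\subsection{Polynomials with a prescribed profile}

Finally, we show that there are many sets of zeros whose potential follows a given profile.

\begin{lemma}\label{lem:place}
For $1\le m<n$, let $f_m$ be continuous and positive on $[-T,T]$ with integral $m$, and let $\phi_m$ correspond to $\nu_m=f_m\dd x$. There is a set of tuples $(Z_1,\dots,Z_{n-1})$ whose measure with respect to $\prod_m\mathrm dZ_m$ is at least
\[
\prod_{m=1}^{n-1}\Big(\frac{2\ell}k\Big)^{mk}\exp\Big(k\int f_m(1-\log f_m)-o(k)\Big),
\]
and on which the following properties hold uniformly.
\begin{enumerate}
\item[(a)] The sets $\T,Z_1,\dots,Z_{n-1}$ are pairwise disjoint and lie in $|x(z)|\le T$, and $k^{-1}\sum_{\lambda\in Z_m}\delta_{x(\lambda)}\to\nu_m$ weakly.
\item[(b)] Let $z$ belong to one of these sets. If $z\notin Z_m$, then $\log|a_m(z)|=L\phi_m(x(z))+o(L)$. If $z\in Z_m$, the same holds for $\log|\ell a_m'(z)|$.
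\item[(c)] For the same $z$, we have $\sum_{\lambda\in Z_m\setminus\{z\}}\ell/|z-\lambda|\le KL^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the cylinder $\zeta=\log z\in\C/2\pi i\mathbb Z$. Let $J=\lfloor L^{1/4}\rfloor$ and $b=\ell/J$. Cut $[-T,T]$ into $2J$ equal intervals $I$. For each $m$, choose integers $N_{m,I}=k\int_If_m+O(1)$ with sum $mk$. Write each $N_{m,I}$ as a sum of integers $M\in[J^2,2J^2]$, and cut the ring $\operatorname{Re}\zeta\in\ell I$ accordingly into rectangles $Q$ of height $2\pi M/N_{m,I}$. Both sides of each rectangle are comparable to $b$, and the unit circle lies on their boundaries.

For $m=1,\dots,n-1$ in turn, place $M$ points $\zeta_j$ in each rectangle $Q$, subject to two conditions:
\begin{enumerate}
\item[(i)] $|\sum_j(\zeta_j-\zeta_Q)|\le b/L$, where $\zeta_Q$ is the centre of $Q$;
\item[(ii)] the points are at distance at least $bL^{-5}$ from each other, from $\partial Q$, and from the points placed for smaller $m$.
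\end{enumerate}
Let $Z_m$ consist of the numbers $e^{\zeta_j}$. Then (a) is clear.

\emph{The measure.} For independent uniform points, the real and imaginary parts of the sum in (i) are independent, symmetric, unimodal and bounded by $KMb$. So (i) has probability at least $c(ML)^{-2}\ge cL^{-3}$. Only $O(M)$ earlier points lie within distance $b$ of $Q$, so (ii) fails with probability $O(ML^{-5})=o(L^{-3})$. There are $O(k/J^2)$ rectangles, and hence the two conditions cost a factor $e^{-o(k)}$ in total. Without them the measure is $e^{o(k)}\prod_Q|Q|^M/M!$, because $\mathrm d\lambda=(1+o(1))\dd\zeta$. Here $M!=(M/e)^Me^{o(M)}$ and
\[
\frac{|Q|}M=\frac{2\ell\operatorname{length}(I)}{N_{m,I}}=(1+o(1))\frac{2\ell}{kf_m(x)},\qquad x\in I .
\]
This gives the stated bound.

\emph{Proof of (b).} Replace the points in each rectangle by the uniform measure of mass $M$. The resulting measure is rotation invariant, and its potential at $z$ is
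\[
\ell\sum_IN_{m,I}\avg_{x'\in I}\max(x(z),x')=L\phi_m(x(z))+o(L).
\]
It remains to estimate the error of the replacement. For each integer $1\le j\le K/b$, there are $O(J)$ rectangles whose distance from $\log z$ lies in $[jb,(j+1)b)$. On each of them, the first and second derivatives of $\zeta\mapsto\log|z-e^\zeta|$ are $O((jb)^{-1})$ and $O((jb)^{-2})$. By (i) and Taylor expansion at $\zeta_Q$, their total error is at most
\[
KJ\sum_{j\le K/b}\Big(\frac1{Lj}+\frac{J^2}{j^2}\Big)=O(J^3)=o(L).
\]
The remaining $O(1)$ rectangles contain $O(J^2)$ points. By (ii), $\log|z-\lambda|=\log\ell+O(\log L)$ for each such zero $\lambda\ne z$, and the same estimate holds for the means over these rectangles. If $z\in Z_m$, the factor $\ell$ stands in for the missing term. These rectangles thus contribute an error $O(J^2\log L)=o(L)$.

\emph{Proof of (c).} In the same decomposition, the distant rectangles contribute $O(J^4\sum_{j\le K/b}1/j)=O(L^2)$. By (ii), the others contribute $O(J^3L^5)$.
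\end{proof}

\end{document}
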